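\documentclass[a4paper,12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Nb}{\overline N}
\newcommand{\No}{N^{\circ}}
\newcommand{\cE}{\mathcal E}
\newcommand{\simp}{\sim_{\pp}}

\title{Local maxima and reversible jump sampling for Poisson point process histograms: a transition at dimension four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ independent Poisson point processes on $[0,1]^d$ with a smooth, non-constant intensity. The intensity is modelled as constant on $N^d$ equal bins, with independent gamma priors on the heights. We ask how many local maxima the marginal likelihood of $N$ has, and how they affect the reversible jump sampler that changes $N$ by one at a time.

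The answer depends on the dimension. For $d\le3$ the number of local maxima grows like a power of $n$, up to logarithms, and we find its leading term. For $d\ge4$, beyond a bounded initial range, there is exactly one with probability tending to one. The logarithm of the mixing time is asymptotic to an explicit multiple of $n^{1/4}(\log n)^{3/4}$ for $d=1,2$, and of $n^{3/10}(\log n)^{7/10}$ for $d=3$. For $d\ge4$ the mixing time itself is only of order $(n/\log n)^{1/(d+2)}$. After polynomially many iterations, a draw from the sampler has a slower convergence rate than the posterior for $d=1$, the same rate with a larger constant for $d=2$, and the same asymptotic error for $d\ge3$.
\end{abstract}

\section{Introduction}

A histogram with independent gamma heights is among the simplest non-parametric priors for the intensity of a Poisson point process. \citet{gmss} study it on an interval. They select the number of bins by maximising the marginal likelihood, and in their Appendix~C they instead give it a prior and run a reversible jump sampler. In one experiment the marginal likelihood has many local maxima, and the output of the sampler depends on its starting point. They explain the maxima by a jump in the true intensity, which some grids fit better than others.

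This suggests a question. Do the local maxima disappear when the intensity is smooth? We answer it on the interval, and also in the multi-dimensional setting which those authors propose for future work. The maxima disappear if and only if the dimension is at least four.

\subsection{Setting}

The data $X^{(n)}=(X_1,\dots,X_n)$ are independent Poisson point processes on $[0,1]^d$ with intensity $\lambda_0$. Both $d$ and $\lambda_0$ are fixed, and $n\to\infty$. Model $N$ consists of the functions that are constant on each of the $N^d$ cubes of the regular grid with mesh $1/N$. We call these cubes bins. Successive models are not nested, since passing from $N$ to $N+1$ moves every interior bin boundary.

\subsection{Literature overview}

For histogram density estimation on an interval, \citet{hh} and \citet{ys} analyse bin selection by stochastic complexity, a form of marginal likelihood. \citet{rs} give a general theory of maximum marginal likelihood that covers random histograms. These works locate the global optimum and bound the resulting risk. Local maxima are decided by much smaller terms of the criterion.

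\citet{knuth} observes spikes in the posterior of the bin number, and attributes them to small samples or to the alignment of bins with narrow peaks. The closest theoretical work on local optima that we know is \citet{hm}. It quantifies local minima of cross-validation for a kernel bandwidth through a Gaussian process approximation.

Reversible jump sampling is due to \citet{green}. Among results on samplers over model spaces, \citet{ywj} prove rapid mixing for variable selection. \citet{kr} prove both rapid and exponentially slow mixing for Bayesian CART, the latter for signals hidden deep in a tree. \citet{tan} give polynomial lower bounds on hitting times for sums of trees with discrete covariates. The principle that barrier heights govern the relaxation of a Metropolis chain goes back to the theory of simulated annealing, see \citet{hs}, and we use it in an elementary form. We are not aware of earlier asymptotics for the number of local maxima of a histogram marginal likelihood, or of a dimension threshold for its unimodality.

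\subsection{Our contribution}

The table gives the orders of magnitude that we obtain. Here $\ell=\log n$, and $\Nb$ is the largest $N$ allowed by the prior. The last column divides the $L_2$-error of a draw after polynomially many iterations by that of an exact posterior draw.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|ccc}
$d$ & local maxima & mixing time & error ratio\\ \hline
$1$ & $\Nb$ & $\exp\Theta(n^{1/4}\ell^{3/4})$ & $(n/\ell)^{1/12}$\\
$2$ & $n^{1/4}\ell^{-3/4}$ & $\exp\Theta(n^{1/4}\ell^{3/4})$ & a constant $>1$\\
$3$ & $n^{1/10}\ell^{-3/5}$ & $\exp\Theta(n^{3/10}\ell^{7/10})$ & $1$\\
$\ge4$ & exactly one & $(n/\ell)^{1/(d+2)}$ & $1$
\end{tabular}
\end{center}
We determine the leading constant in every entry, including those in the exponents. The results hold for every positive, non-constant $C^3$ intensity, so slow mixing does not require a specially constructed signal. The mixing time is not monotone in the dimension: it is largest for $d=3$ and collapses at $d=4$.

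\subsection{Structure of the paper}

Section~\ref{sec:model} specifies the prior and the sampler. Section~\ref{sec:max} counts local maxima, Section~\ref{sec:rj} treats the sampler, and Section~\ref{sec:disc} is a discussion. All proofs are in Appendix~\ref{app}.

\subsection{Notation}

Constants $c,C>0$ do not depend on $n$ or $N$ and may change between occurrences. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. The relation $a\sim b$ means $a/b\to1$, and $a\simp b$ means that this holds in probability. An event holds with high probability (w.h.p.) if its probability tends to one. Intervals of bin numbers consist of integers, and $\{x\}$ is the fractional part of $x$. Throughout,
\[
\ell=\log n,\qquad m=(n/\ell)^{1/4},\qquad h=n^{1/4}\ell^{3/4},
\]
so that $h=m\ell=n/m^3=\sqrt{n\ell}/m$.

\section{Prior on the number of bins}\label{sec:model}

\subsection{Prior and posterior}

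\begin{assump}\label{as:prior}
Given $N$, the heights on the bins are independent $\operatorname{G}(\alpha,\beta)$ variables, with fixed shape $\alpha>0$ and rate $\beta>0$. The prior on $N$ is $\pi_N\propto\rho^N/(N!)^\gamma$ for $1\le N\le\Nb=\lfloor n^a\rfloor$, where $\rho>0$, $\gamma\ge0$ and $1/(d+2)<a<1/(d+1)$.
\end{assump}

This includes uniform, truncated geometric and truncated Poisson priors. Let $\nu=n/N^d$, and let $H_B$ be the total number of observed points in the bin $B$. Given $N$ and the data, the heights are independent $\operatorname{G}(\alpha+H_B,\beta+\nu)$ variables. The posterior probability of $N$ is proportional to $e^{R(N)}$, where
\begin{equation}\label{eq:R}
R(N)=\log\pi_N+\sum_B\log\frac{\beta^\alpha\,\Gamma(\alpha+H_B)}{\Gamma(\alpha)(\beta+\nu)^{\alpha+H_B}}.
\end{equation}
For the uniform prior, $R$ is the log marginal likelihood up to an additive constant.

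\subsection{Sampler}

We use the sampler of \citet{gmss}. Fix $\eta\in(0,1/2)$. From $N\ge2$ it proposes each of $N\pm1$ with probability $\eta$, and from $1$ it proposes $2$ with probability $1/2$. Otherwise it stays where it is. Proposals are accepted by the Metropolis--Hastings rule for the target $e^R$, and $\Nb+1$ is always rejected. We denote the chain by $(N_t)_{t\ge0}$, and by $\lambda^{(t)}$ a draw from the posterior within model $N_t$.

\subsection{Bayesian asymptotics}

\begin{assump}\label{as:truth}
The intensity $\lambda_0\in C^3([0,1]^d)$ is strictly positive and not constant. The initial state $N_0$ is fixed, and is at least a constant depending only on $\lambda_0$.
\end{assump}

Both assumptions are in force from now on. The condition on $N_0$, made explicit before Lemma~\ref{lem:coarse}, excludes the coarsest grids. On those, even the approximation error need not decrease with $N$.

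Put $w_j=(\partial_j\lambda_0)^2/\lambda_0$ and define
\[
I=\sum_{j=1}^d\int w_j(x)\dd x,\qquad
\sigma_k^2=\sum_{j=1}^d\int w_j(x)\{kx_j\}(1-\{kx_j\})\dd x,\quad k=0,1,2,\dots
\]
Then $\sigma_k>0$ for $k\ge1$, and $\sigma_k^2\to I/6$ as $k\to\infty$ by periodic averaging. Let
\[
N_*=\Big(\frac{In}{12p_d\ell}\Big)^{1/(d+2)},\qquad p_1=\frac{1+\gamma}{3},\qquad p_d=\frac{d}{d+2}\quad(d\ge2).
\]

\begin{prop}\label{prop:post}
If $(N,\lambda)$ is drawn from the posterior, then $N\simp N_*$ and
\[
\|\lambda-\lambda_0\|_2\simp\frac{\|\nabla\lambda_0\|_2}{\sqrt{12}\,N_*}.
\]
\end{prop}

This is the counterpart in our model of the first-order results of \citet{hh} and \citet{ys}. We need it as a benchmark.

\section{Local maxima}\label{sec:max}

Let $\mathcal M_n$ be the number of $N\in(N_0,\Nb)$ with $R(N-1)<R(N)\ge R(N+1)$. Set
\[
\tau^2=4\sigma_1^2-\sigma_2^2=2\sum_{j=1}^d\int w_j(x)\min(x_j,1-x_j)\dd x>0.
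\]

\begin{thm}\label{thm:max}
\leavevmode
\begin{enumerate}
\item[(i)] If $d=1$, then $\mathcal M_n\simp\Nb/3$.
\item[(ii)] If $d\in\{2,3\}$, then
\[
\mathcal M_n\simp\frac{12\,\tau}{(d+2)I\sqrt{2\pi}}\;\frac{N_*^3}{\sqrt n}.
\]
\item[(iii)] If $d\ge4$, then $\mathcal M_n=1$ with high probability.
\end{enumerate}
\end{thm}

The mechanism is as follows. The approximation error of a histogram is a sawtooth of amplitude of order $1/N$. Integrated against the sampling noise, it contributes a term of order $\sqrt n/N$ to $R(N)$. The sawteeth for $N$ and $N+1$ are out of phase on most of the domain, so this term does not cancel in $R(N+1)-R(N)$. Near $N_*$ the deterministic part of $R$ has curvature of order $n/N_*^4$. Noise therefore decides the signs of the increments in a window whose width is of order
\[
v=\frac{\sqrt n/N_*}{n/N_*^4}=\frac{N_*^3}{\sqrt n}.
\]
This width diverges for $d\le3$ and vanishes for $d\ge4$. For $d=4$ it is of order $\ell^{-1/2}$, so the critical case is settled by the logarithm in the Bayesian complexity penalty.

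\section{Reversible jump asymptotics}\label{sec:rj}

\subsection{Mixing time}

Fix $\varepsilon_0\in(0,1)$. Let $T_n$ be the first $t$ at which the law of $N_t$, given the data, is within total variation distance $\varepsilon_0$ of the posterior of $N$. For $d=1,2$ define
\[
\kappa_1(y)=\frac{I}{12y^3},\qquad\kappa_2(y)=\frac{I}{12y^3}-\frac y2,\qquad
s_d=\sup_{k\ge1,\;y>0}\Big(\frac{\sigma_k}{\sqrt2\,y}-k|\kappa_d(y)|\Big).
\]
Both constants are finite and positive. Maximising over $y$ gives
\[
s_1=\frac{2^{5/4}}{3}\max_{k\ge1}\Big(\frac{\sigma_k^3}{kI}\Big)^{1/2}.
\]

\begin{thm}\label{thm:mix}
\leavevmode
\begin{enumerate}
\item[(i)] If $d\in\{1,2\}$, then $\log T_n\simp s_d\,n^{1/4}(\log n)^{3/4}$.
\item[(ii)] If $d=3$, then
\[
\log T_n\simp\frac{\sup_k\sigma_k}{\sqrt5}\;\frac{\sqrt{n\log n}}{N_*}.
\]
\item[(iii)] If $d\ge4$, then $T_n\simp N_*/\eta$.
\end{enumerate}
\end{thm}

Part (iii) does not depend on $\varepsilon_0$, so the chain has a cutoff. It mixes as soon as it has had time to walk to $N_*$.

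\subsection{Runs of feasible length}

A chain that has not mixed may still give an accurate estimate. The next result shows when it does.

\begin{thm}\label{thm:run}
Let $n\le t_n\le\exp(n^{1/5})$. Then, jointly over the data and the sampler,
\[
N_{t_n}\simp
\begin{cases}
\big(I^2n/(72\,\sigma_1^2\log n)\big)^{1/4},&d=1,\\[3pt]
\big(\sqrt{1+3\sigma_1^2/I}-\sqrt{3\sigma_1^2/I}\,\big)^{1/2}N_*,&d=2,\\[3pt]
N_*,&d\ge3,
\end{cases}
\]
and in each case $\|\lambda^{(t_n)}-\lambda_0\|_2\simp\|\nabla\lambda_0\|_2/(\sqrt{12}\,N_{t_n})$.
\end{thm}

Thus the threshold for accuracy, at $d=2$, differs from the threshold for mixing. In dimension three the chain mixes most slowly, yet its error is asymptotically that of the posterior.

\subsection{Example}

For $\lambda_0(x)=(1+x_1+\dots+x_d)^2$ we have $I=4d$ and $\sigma_k^2=I/6$ for all $k\ge1$. On the interval, the sampler stalls near $(n/(3\log n))^{1/4}$ bins, and $s_1=2\cdot3^{-7/4}$. In the plane, it stalls with a fraction $(\sqrt3-1)/\sqrt2\approx0.52$ of the $N_*^2$ bins that the posterior selects. Its squared error is then about $1.93$ times that of the posterior.

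\section{Discussion}\label{sec:disc}

In dimensions one to three, smoothness of the intensity does not make local search over regular grids reliable, and more data make the obstacles higher. The difficulty lies with the algorithm. Evaluating \eqref{eq:R} for every $N\le\Nb$ gives the exact posterior in polynomial time, and our results support doing so.

The theorems are asymptotic. In particular, the count for $d=3$ grows slowly and need not be large at ordinary sample sizes. Theorem~\ref{thm:run} concerns individual draws, and we have not analysed averages along a run. Other open cases are rough intensities and grids with a separate bin number for each axis.

\appendix
\section{Proofs of the technical results}\label{app}

Deterministic inequalities below are asserted for all sufficiently large $n$. We use
\[
\chi=n/N_*^4\asymp N_*^{d-2}\ell,\qquad v=N_*^3/\sqrt n,\qquad u=v\sqrt\ell,
\]
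so that $\chi v=\sqrt n/N_*$ and $\chi u=\sqrt{n\ell}/N_*$.

\subsection{Decomposition of the criterion}

Let $\bar\lambda_B$ be the average of $\lambda_0$ over $B$, and let $\bar\lambda_N$ be the step function with these values. Then $H_B$ is Poisson with mean $\mu_B=\nu\bar\lambda_B$, and $\nu\ge n^{1/(d+1)}$ for $N\le\Nb$. With $S=X_1+\dots+X_n$ and $g_N=\log(\bar\lambda_N/\lambda_0)$, put
\begin{gather*}
D_N=-\int g_N\lambda_0,\qquad W_N=\int g_N\dd S-n\int g_N\lambda_0,\qquad Q_N=\sum_B(q_B-\ee q_B),\\
q_B=\log\frac{\beta^\alpha\,\Gamma(\alpha+H_B)}{\Gamma(\alpha)(\beta+\nu)^{\alpha+H_B}}-H_B\log\bar\lambda_B+\mu_B+\tfrac12\log\nu .
\end{gather*}
We have $\sum_BH_B\log\bar\lambda_B=\int\log\lambda_0\dd S+W_N-nD_N$ and $\sum_B\mu_B=n\int\lambda_0$. Hence, up to a random additive term that does not depend on $N$,
\begin{gather*}
R(N)=f(N)+Z_N,\qquad Z_N=W_N+Q_N,\\
f(N)=-nD_N-\tfrac12N^d\log\nu+\sum_B\ee q_B+\log\pi_N .
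\end{gather*}
We also need
\begin{gather*}
\dev_B=H_B\log\frac{H_B}{\mu_B}-H_B+\mu_B,\qquad V_B=\frac{(H_B-\mu_B)^2-H_B}{2\mu_B},\\
F(y)=\log\frac{\sqrt{2\pi}\beta^\alpha}{\Gamma(\alpha)}+(\alpha-\tfrac12)\log y-\beta y .
\end{gather*}

\begin{lemma}\label{lem:bin}
Uniformly over $N\le\Nb$ and all bins,
\[
\ee e^{c|q_B|}\le C,\qquad \ee q_B=\tfrac12+F(\bar\lambda_B)+O(1/\nu),\qquad \ee(q_B-\ee q_B-V_B)^2\to0.
\]
\end{lemma}

\begin{proof}
Drop the index $B$ and put $Y=(H+1)/\nu$. Stirling's formula gives, for all $H\ge0$,
\[
q=\dev+F(Y)+O\Big(\frac1{H+1}+\frac{1+Y}{\nu}\Big).
\]
Chernoff's bound gives $\pp(\dev>x)\le2e^{-x}$. Also $\ee e^Y\le C$ and $\ee(H+1)^{-1}\le1/\mu$. For small $c$ we have $e^{c|q-\dev|}\lesssim e^Y+1/Y$, so the first claim follows by the Cauchy--Schwarz inequality.

For all $z\ge-1$ we have $(1+z)\log(1+z)-z=z^2/2-z^3/6+O(z^4)$. Taking $z=H/\mu-1$ gives $\ee\dev=\frac12+O(1/\mu)$. The inequalities $1-1/t\le\log t\le t-1$, with $t=(H+1)/\mu$, give $0\le\ee\log(Y/\bar\lambda)\le1/\mu$. Since $\ee Y=\bar\lambda+1/\nu$, the second claim follows.

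The same expansions show that $q-\ee q-V\to0$ in probability. Its fourth moment is bounded, which gives the third claim.
\end{proof}

Write $\delta(N)=f(N+1)-f(N)$.

\begin{lemma}\label{lem:drift}
There is an integer $A\ge2$, depending only on $\lambda_0$, with the following properties.
\begin{enumerate}
\item[(a)] For fixed $\varepsilon\in(0,1)$, we have $\delta(N)\asymp n/N^3$ on $[A,(1-\varepsilon)N_*]$ and $-\delta(N)\asymp N^{d-1}\ell$ on $[(1+\varepsilon)N_*,\Nb)$.
\item[(b)] Uniformly for $z=N/N_*$ in compact subsets of $(0,\infty)$,
\[
\delta(N-1)-\delta(N)=\tfrac{I}{12}\big(3z^{-4}+(d-1)z^{d-2}+o(1)\big)\chi .
\]
\item[(c)] The function $f$ is unimodal on $[A,\Nb]$, with a maximiser $\No\sim N_*$. If $N\asymp N_*$ and $r=|N-\No|\ge1$, one step from $N$ towards $\No$ raises $f$ by at least $c\chi(r-1)$ and at most $C\chi r$.
\item[(d)] If $d\le2$, then $\delta(N)=(\kappa_d(y)+o(1))h$ uniformly for $y=N/m$ in compact subsets of $(0,\infty)$.
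\end{enumerate}
\end{lemma}

\begin{proof}
On a bin with centre $x_B$, put $\zeta=\lambda_0-\bar\lambda_B=O(1/N)$. The average of $-g_N\lambda_0$ over the bin equals the average of
\[
\frac{\zeta^2}{2\bar\lambda_B}-\frac{\zeta^3}{6\bar\lambda_B^2}+\frac{\zeta^4}{12\bar\lambda_B^3}+O(N^{-5}).
\]
Insert the third-order Taylor expansion of $\lambda_0$ at $x_B$, whose remainder is uniformly $o(N^{-3})$. Odd terms average to zero, which leaves
\[
\frac{w(x_B)}{24N^2}+\frac{\tilde w(x_B)}{N^4}+o(N^{-4}),
\]
where $w=\sum_jw_j\in C^2$ and $\tilde w$ is continuous. The midpoint rule for $w$ has error $\mathrm{const}\cdot N^{-2}+o(N^{-2})$. Hence, for a constant $J$,
\[
D_N=\frac{I}{24N^2}+\frac{J}{N^4}+o(N^{-4}).
\]
The value $F(\bar\lambda_B)$ differs from the bin average of $F(\lambda_0)$ by $O(N^{-2})$. With $c_0=\frac12+\int F(\lambda_0)$, Lemma~\ref{lem:bin} therefore gives
\begin{equation}\label{eq:f}
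f(N)=-nD_N-\tfrac12N^d\log\frac{n}{N^d}+c_0N^d+\log\pi_N+O\Big(N^{d-2}+\frac{N^{2d}}{n}\Big).
\end{equation}
As $N^{d+1}\le n$, the remainder is $O(N^{d-1})$. Thus
\[
\delta(N)=(1+\epsilon_N)\frac{In}{12N^3}-\pen(N),
\]
where $\epsilon_N\to0$ does not depend on $n$, and
\[
\pen(N)=\tfrac12\big((N+1)^d-N^d\big)\log\frac n{N^d}+\gamma\log N+O(N^{d-1})\asymp N^{d-1}\ell.
\]
Choose $A\ge2$ so that $|\epsilon_N|\le1/2$ for $N\ge A$.

For $N\asymp N_*$ we have $\pen(N)\sim p_dN^{d-1}\ell$, and so
\[
\delta(N)=\tfrac I{12}\big(z^{-3}-z^{d-1}+o(1)\big)\chi N_* .
\]
For all $N$, the ratio of $\pen(N)$ to $n/N^3$ is of order $z^{d+2}$. These facts prove (a) and (d).

For (b), take second differences in \eqref{eq:f}. When $N\asymp N_*$, the remainder is $O(N^{d-2})=o(\chi)$, and so are the second differences of $c_0N^d$ and $\log\pi_N$. The first two terms contribute $-In/(4N^4)-(d-1)p_dN^{d-2}\ell+o(\chi)$, as required. Finally, (c) follows from (a), (b) and $\delta(\No-1)\ge0\ge\delta(\No)$.
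\end{proof}

\subsection{The noise}

\begin{lemma}\label{lem:cov}
We have $\|g_N\|_\infty\lesssim1/N$ and, for $0\le k\le N$,
\[
\frac{N^2}{n}\cov(W_N,W_{N+k})=\frac I{12}-\frac{\sigma_k^2}{2}+O\Big(\frac{k+1}N\Big).
\]
\end{lemma}

\begin{proof}
Let $s(t)=\{t\}-\frac12$. Taylor expansion gives, off the bin boundaries,
\[
g_N(x)=-\frac1N\sum_j\frac{\partial_j\lambda_0(x)}{\lambda_0(x)}s(Nx_j)+O(N^{-2}).
\]
The covariance is $n\int g_Ng_{N+k}\lambda_0$. Up to the stated error, its normalised value is
\[
\sum_{i,j}\int\frac{\partial_i\lambda_0\,\partial_j\lambda_0}{\lambda_0}(x)\,s(Nx_i)\,s(Nx_j+kx_j)\dd x .
\]
On each bin, replace the first factor and the shift $kx_j$ by their values at the centre. The total error is $O((k+1)/N)$, because changing the argument of $s$ by at most $k/N$ changes its value by at most $k/N$ outside a set of relative measure $O(k/N)$. Terms with $i\ne j$ now integrate to zero. For $i=j$ use the classical identity
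\[
\int_0^1s(x)s(x+t)\dd x=\tfrac1{12}-\tfrac12\{t\}(1-\{t\}).
\]
What remains is a Riemann sum of a function with Lipschitz constant $O(k+1)$, whose integral is $I/12-\sigma_k^2/2$.
\end{proof}

In particular, if $N\to\infty$ and $1\le k=o(N)$, then
\begin{equation}\label{eq:var}
\var(W_N-W_{N+k})\sim\frac{\sigma_k^2n}{N^2},\qquad \var(W_{N-1}-2W_N+W_{N+1})\sim\frac{\tau^2n}{N^2}.
\end{equation}
Since $\sigma_r$ converges, we also have, for fixed $k$,
\begin{equation}\label{eq:decor}
\operatorname{Corr}(W_N-W_{N+k},\,W_{N+r}-W_{N+r+k})\to0\qquad\text{if } r\to\infty,\ r=o(N).
\end{equation}
Lemma~\ref{lem:bin} gives $\var Q_N\lesssim N^d$, which is $o(n/N^2)$ when $N\lesssim N_*$.

We use Bernstein's inequality for Poisson integrals: if $\xi=\int g\dd S-n\int g\lambda_0$, then
\begin{equation}\label{eq:bern}
\pp(\xi\ge x)\le\exp\Big(-\frac{x^2}{2\var\xi+2\|g\|_\infty x/3}\Big),\qquad x>0.
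\end{equation}
We also use the following case of Proposition~2.1 in \citet{cck}. Let $Y_1,\dots,Y_n$ be i.i.d.\ centred vectors in $\mathbb R^p$, $3\le p\le n$, whose coordinates have variance one and satisfy $\ee\exp(|Y_{1j}|/C)\le2$ for a fixed $C$. Then the probabilities of rectangles under $n^{-1/2}\sum_iY_i$, and under the centred Gaussian law with the same covariance, differ uniformly by $O((\ell^7/n)^{1/6})$.

\begin{lemma}\label{lem:noise}
Fix $\varepsilon,\theta>0$.
\begin{enumerate}
\item[(a)] There is an event $\cE$ of probability tending to one on which, for all $N\le\Nb$,
\[
|W_N|\lesssim\frac{\sqrt{n\ell}}N,\quad |Q_N|\lesssim\sqrt{N^d\ell}+\ell,\quad \sum_B\dev_B\lesssim N^d+\ell,\quad\max_B\dev_B\le2\ell .
\]
\item[(b)] Consider a deterministic set of at most $n^{\theta+o(1)}$ pairs $(i,j)$ such that, uniformly, $i\lesssim N_*$ and $1\le|i-j|=o(i)$. Then w.h.p.\ all of them satisfy
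\[
Z_i-Z_j\le(\sigma_{|i-j|}+\varepsilon)\sqrt{2\theta n\ell}/i .
\]
\item[(c)] Fix $k\ge1$. Let $\mathcal J$ be a deterministic interval with $|\mathcal J|=n^{\theta+o(1)}$, $|\mathcal J|=o(\min\mathcal J)$ and $\max\mathcal J\lesssim N_*$. Then w.h.p.\ some $i\in\mathcal J$ satisfies
\[
Z_i-Z_{i+k}\ge(\sigma_k-\varepsilon)\sqrt{2\theta n\ell}/i .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply \eqref{eq:bern} to $W_N$, and Bernstein's inequality for independent sub-exponential variables to the two sums. Then take a union bound over $N$. The last bound follows from $\pp(\dev_B>x)\le2e^{-x}$, since all models together have at most $\Nb^{d+1}\le n$ bins.

On $\cE$ we have $Q_N=o(\sqrt{n\ell}/N)$ for $N\lesssim N_*$. So in (b) and (c) we may replace $Z$ by $W$. Since $\inf_{k\ge1}\sigma_k>0$, the standardised differences of $W$ are centred Poisson integrals with integrands $O(n^{-1/2})$. Part (b) follows from \eqref{eq:var}, \eqref{eq:bern} and a union bound.

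For (c), keep every $\lceil\ell\rceil$th point of $\mathcal J$. This leaves $p=n^{\theta+o(1)}$ standardised differences. By \eqref{eq:decor}, their pairwise correlations are at most some $r_n\ge0$ with $r_n\to0$. They form a normalised sum of $n$ i.i.d.\ vectors, one for each $X_i$, with coordinates bounded by $C(1+X_i([0,1]^d))$. The Gaussian approximation above therefore applies. By the inequality of \citet{slepian}, the Gaussian maximum stochastically dominates
\[
\sqrt{r_n}\,G_0+\sqrt{1-r_n}\max_{1\le j\le p}G_j\simp\sqrt{2\theta\ell},
\]
where the $G_j$ are independent standard normal variables. Together with \eqref{eq:var}, this proves (c).
\end{proof}

On $\cE$ we have $|Z_N|\le e(N):=C(\sqrt{n\ell}/N+\sqrt{N^d\ell})$. Note that $e(N)\lesssim\sqrt{n\ell}/N$ for $N\lesssim N_*$, and $e(N)\lesssim N^{d/2}\ell$ for $N\gtrsim N_*$. Lemma~\ref{lem:drift}(a) gives
\begin{align}
\frac{\delta(i)}{e(j)}&\gtrsim\frac{m^2}{i^2}, && A\le i\le(1-\varepsilon)N_*,\quad i\le j\le2N_*,\label{eq:left}\\
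\frac{-\delta(i-1)}{e(j)}&\gtrsim\frac{i^{d-1}}{N_*^{d/2}+i^{d/2}\ell^{-1/2}}, && 2N_*\le i\le\Nb,\quad N_*/2\le j\le i.\label{eq:right}
\end{align}
For $d\ge3$, both right-hand sides tend to infinity uniformly.

Every $D_N$ is positive, because $\lambda_0$ is continuous and not constant, and $D_N\to0$. The requirement on the initial state is that $D_{N_0}<\min_{i\le A}D_i$. It holds for all large $N_0$ and implies $N_0>A$.

\begin{lemma}\label{lem:coarse}
Fix $\varepsilon\in(0,1)$. The following hold on $\cE$.
\begin{enumerate}
\item[(a)] $\max R-\min R\lesssim n$, and $R(i)\le R(N_0)-cn$ for $i\le A$.
\item[(b)] $R(i)\le R(j)-n^{1/3}$ if $A\le i\le(1-\varepsilon)j$ and $j\le(1-\varepsilon)N_*$. The same is true if $i\ge(1+\varepsilon)j$ and $j\ge(1+\varepsilon)N_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:f}, since $f(N)+Z_N=-nD_N+o(n)$ uniformly. In the first case of (b), Lemma~\ref{lem:drift}(a) gives $f(j)-f(i)\gtrsim n/i^2$, while the noise is $O(\sqrt{n\ell}/i)$. In the second it gives $f(j)-f(i)\gtrsim i^d\ell$, while the noise is $O(i^{d/2}\ell)$. In both cases the noise is negligible and the gain is at least $cN_*^d\ell$, which is of larger order than $n^{1/3}$.
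\end{proof}

\subsection{The posterior and its local maxima}

\begin{proof}[Proof of Proposition~\ref{prop:post}]
Apply Lemma~\ref{lem:coarse} with $j=\lfloor(1-\varepsilon)N_*\rfloor$ and $j=\lceil(1+\varepsilon)N_*\rceil$. On $\cE$, the posterior mass of $|N/N_*-1|>4\varepsilon$ is at most $\Nb\exp(-n^{1/3})$. So $N\simp N_*$.

By orthogonality,
\[
\|\lambda-\lambda_0\|_2^2=\|\bar\lambda_N-\lambda_0\|_2^2+\|\lambda-\bar\lambda_N\|_2^2 .
\]
Taylor expansion shows that the first term is asymptotic to $\|\nabla\lambda_0\|_2^2/(12N^2)$. On $\cE$ we have $\dev_B=o(\mu_B)$, hence $H_B\le2\mu_B$ and $(H_B-\mu_B)^2\le4\mu_B\dev_B$. The formulae for the gamma mean and variance then give
\[
\ee\big[\|\lambda-\bar\lambda_N\|_2^2\,\big|\,X^{(n)},N\big]\lesssim\frac1n\sum_B(\dev_B+1)\lesssim\frac{N^d+\ell}{n}=o(N^{-2}),
\]
uniformly in $N\le2N_*$. By Markov's inequality,
\begin{equation}\label{eq:err}
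\|\lambda-\lambda_0\|_2\simp\|\nabla\lambda_0\|_2/(\sqrt{12}\,N).
\end{equation}
The argument applies to any random $N$ that tends to infinity in probability and is at most $2N_*$ w.h.p., when $\lambda$ is drawn from the posterior within model $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
(i) Let $N\ge\varepsilon\Nb$. Then $\delta(N)=O(\ell)$ and $\var W_N=o(N)$, because $a>1/3$. On the scale $\sqrt N$, the increments of $R$ are therefore those of $Q$. By Lemma~\ref{lem:bin} and independence across bins, we may replace $Q_N$ by $\sum_BV_B$.

For two bins $B,B'$, possibly from different grids, split the counts over $B\cap B'$, $B\setminus B'$ and $B'\setminus B$. A Poisson variable $H$ with mean $\mu$ has $\var((H-\mu)^2-H)=2\mu^2$, so
\[
\cov(V_B,V_{B'})=\frac{(\int_{B\cap B'}\lambda_0)^2}{2\int_B\lambda_0\int_{B'}\lambda_0}.
\]
For fixed $j\ge1$, the grid $N+j$ cuts a bin of the grid $N$ with left endpoint $x$ in the proportions $\{jx\}$ and $1-\{jx\}$, up to $O(1/N)$. Thus $N^{-1}\var Q_N\to\frac12$ and
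\[
\frac1N\cov(Q_N,Q_{N+j})\to\frac12\int_0^1\big(\{jx\}^2+(1-\{jx\})^2\big)\dd x=\frac13 .
\]

Fix $k$. Group the bins of the grids $N,\dots,N+k$ according to the bin of the grid $N$ that contains their left endpoint. The groups of variables $V_B$ form a $1$-dependent array with bounded fourth moments. By the central limit theorem for such arrays \citep{berk}, $N^{-1/2}(Q_N,\dots,Q_{N+k})$ converges in law to $(G/\sqrt3+G_j/\sqrt6)_{j=0}^k$, where $G,G_0,\dots,G_k$ are independent standard normal variables. This holds along every sequence $N\in[\varepsilon\Nb,\Nb-k]$.

The pattern of local maxima in such a block is thus asymptotically that of an i.i.d.\ continuous sequence. For that sequence the proportion of local maxima tends to $1/3$ in $L_1$ as $k\to\infty$. Divide $[\varepsilon\Nb,\Nb]$ into blocks, and let $n\to\infty$, then $k\to\infty$, then $\varepsilon\to0$. This gives $\ee|\mathcal M_n/\Nb-1/3|\to0$.

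(ii) Here $v\to\infty$ and $v=o(N_*)$. Put $c_*=(d+2)I/12$ and fix $L$. For $N=\No+xv$ with $|x|\le L$, Lemma~\ref{lem:drift}(b,c) shows that both $\delta(N-1)$ and $\delta(N)$ equal $-(c_*x+o(1))\chi v$. The variables $Q$ are negligible on the scale $\chi v$. By \eqref{eq:var} and Lyapunov's central limit theorem,
\[
(Z_N-Z_{N-1},\,Z_{N+1}-Z_N)/(\chi v)
\]
converges in law to a centred Gaussian pair $(U,U')$ with variances $\sigma_1^2$ and $\var(U-U')=\tau^2$. Hence the probability that $N$ is a local maximum is $\pp(U'<c_*x<U)+o(1)$, uniformly in $|x|\le L$.

For two sites of this window at distance at least $\sqrt v$, the four-dimensional central limit theorem and \eqref{eq:decor} show that the two events are asymptotically independent, uniformly in the sites. The number of local maxima in the window therefore has variance $o(v^2)$. Divided by $v$, it converges in probability to $\int_{-L}^L\pp(U'<c_*x<U)\dd x$. As $L\to\infty$, this tends to
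\[
\frac{\ee(U-U')_+}{c_*}=\frac{\tau}{c_*\sqrt{2\pi}} .
\]

A local maximum outside the window requires an adjacent increment of $R$ whose sign differs from that of $f$. We count these with Chebyshev's inequality and Lemma~\ref{lem:drift}. On $[N_*/2,2N_*]$ their expected number is
\[
\lesssim\sum_{r>Lv}\frac{v^2}{(r-1)^2}\lesssim\frac vL .
\]
Below $N_*/2$ it is $\lesssim\sum_{N\le N_*}N^4/n\lesssim N_*^5/n$. Above $2N_*$, the increments of $Q$ are $o(|\delta(N)|)$ on $\cE$. So the expected number there, on $\cE$, is
\[
\lesssim\sum_{N\ge2N_*}\frac{n}{N^{2d}\ell^2}\lesssim\frac{N_*^5}{n}.
\]
Since $N_*^5/n=v^2/N_*=o(v)$, letting $L\to\infty$ proves (ii).

(iii) Now $u=O(1)$, $v\to0$ and $\chi/\ell\to\infty$. On $[N_*/2,2N_*]$ we have $e(N)\lesssim\chi u\lesssim\chi$. By Lemma~\ref{lem:drift}(c), \eqref{eq:left} and \eqref{eq:right}, there is a fixed integer $K\ge1$ such that on $\cE$
\begin{equation}\label{eq:steep}
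\begin{aligned}
R(N+1)-R(N)&\ge2\ell &&\text{for } A\le N<\No-K,\\
R(N+1)-R(N)&\le-2\ell &&\text{for } \No+K\le N<\Nb.
\end{aligned}
\end{equation}
At the $2K+1$ sites with $|N-\No|\le K$, the second difference of $f$ is at most $-c\chi$. That of $Z$ has standard deviation $O(\chi v)=o(\chi)$. By Chebyshev's inequality, w.h.p.\ all these second differences of $R$ are negative. Together with \eqref{eq:steep}, this gives $\mathcal M_n=1$.
\end{proof}

\subsection{The sampler}

The next lemma collects standard facts on reversible birth and death chains. Its last part is the path argument of \citet{hs} and \citet{ds}. By the \emph{restricted chain} we mean the sampler on $[A,\Nb]$ with the move from $A$ to $A-1$ suppressed. Define the barrier height
\[
b_n=\max\big\{R(i)-R(j):\ i\in[A,\Nb],\ j\text{ between $i$ and $\No$, inclusive}\big\}\ge0.
\]

\begin{lemma}\label{lem:chain}
Condition on the data.
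\begin{enumerate}
\item[(a)] From $i$, the sampler visits $j\ne i$ within $t$ steps with probability at most $te^{R(j)-R(i)}$.
\item[(b)] If $R$ increases on $[A,M]$, the restricted chain reaches $M$ from any lower state in expected time at most $M^2/\eta$.
\item[(c)] On $\cE$, after $\lceil n^3e^{b_n}\rceil$ steps the restricted chain is within total variation distance $o(1)$ of its stationary law.
\end{enumerate}
\end{lemma}

\begin{proof}
Reversibility bounds each $t$-step transition probability from $i$ to $j$ by $e^{R(j)-R(i)}$. This gives (a).

Let $p$ be the stationary law of the restricted chain. The stationary flow from $j$ to $j+1$ is $\phi_j=\eta\min(p(j),p(j+1))$. The expected passage time from $j$ to $j+1$ is $\sum_{i\le j}p(i)/\phi_j$, which gives (b).

For any function $g$, the Cauchy--Schwarz inequality along the path from $i$ to $\No$ yields
\[
\var_pg\le\sum_ip(i)\big(g(i)-g(\No)\big)^2\le\frac{\Nb^2e^{b_n}}{\eta}\sum_j\phi_j\big(g(j+1)-g(j)\big)^2 .
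\]
So the spectral gap is at least $\eta e^{-b_n}/n$. All holding probabilities are at least $1-2\eta$, so all eigenvalues are at least $1-4\eta>-1$. By Lemma~\ref{lem:coarse}(a), $\min p\ge e^{-Cn}$. The distance after $t$ steps is therefore at most $\exp(Cn-cte^{-b_n}/n)$, which proves (c).
\end{proof}

By Lemmas~\ref{lem:coarse}(a) and~\ref{lem:chain}(a), on $\cE$ the sampler avoids $A$ for $e^{o(n)}$ steps with probability $1-o(1)$. Over such times we may identify it with the restricted chain. The stationary law of that chain is within $o(1)$ of the posterior.

We will also use the following consequence of Lemma~\ref{lem:chain}(a). If $N_0\le i<j$, the chain must visit $i$ before $j$, and so
\begin{equation}\label{eq:barrier}
\pp\Big(\max_{t'\le t}N_{t'}\ge j\,\Big|\,X^{(n)}\Big)\le te^{R(j)-R(i)}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
\emph{Lower bounds in (i) and (ii).} Suppose that $N_0\le i<j$ and that $[1,j]$ has posterior mass $o(1)$. Then \eqref{eq:barrier} gives $\log T_n\ge R(i)-R(j)-\ell$. We find suitable pairs.

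Let $d\le2$, and fix $k\ge1$ and $y$ with $\kappa_d(y)>0$. Apply Lemma~\ref{lem:noise}(c) to $\mathcal J=[ym,ym+m/\ell]$, with $\theta=1/4$. By Lemma~\ref{lem:drift}(d), w.h.p.\ some $i\in\mathcal J$ has
\begin{equation}\label{eq:drop}
R(i)-R(i+k)\ge\Big(\frac{\sigma_k}{\sqrt2\,y}-k\kappa_d(y)-\varepsilon\Big)h.
\end{equation}
For $d=1$ we have $m=o(N_*)$. For $d=2$, the condition $\kappa_2(y)>0$ means that $y$ is smaller than the constant $N_*/m$. In both cases $[1,i+k]$ has vanishing posterior mass, by Proposition~\ref{prop:post}. Restricting to $\kappa_2(y)>0$ does not change $s_2$, since the expression defining it is continuous and decreases for $y\ge N_*/m$. Taking the supremum over $k$ and $y$ proves the lower bound in (i).

Let $d=3$, so that $u\asymp(n/\ell)^{1/10}$. Take $\mathcal J=[\No-2u/\ell,\No-u/\ell]$ and $\theta=1/10$. Within any fixed distance of $\mathcal J$, Lemma~\ref{lem:drift}(c) gives $\delta=o(\chi u)$. So for fixed $k$, w.h.p.\ some $i\in\mathcal J$ has
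\[
R(i)-R(i+k)\ge(\sigma_k-\varepsilon)\chi u/\sqrt5 .
\]
For $N_*/2\le N\le i+k$ we have $f(\No)-f(N)\gtrsim\chi u^2/\ell^2$. This is of larger order than both $\ell$ and the noise bound $C\chi u$. Together with Proposition~\ref{prop:post}, it shows that $[1,i+k]$ has vanishing posterior mass. The lower bound in (ii) follows.

\emph{Upper bounds in (i) and (ii).} By Lemma~\ref{lem:chain}(c), it suffices to bound $b_n$. Consider pairs $i\ne j$ as in its definition, and write $k=|i-j|$. Since $f$ is unimodal, $f(j)\ge f(i)$. Call the pair \emph{relevant} if
\[
f(j)-f(i)\le e(i)+e(j).
\]
This is a deterministic condition, and on $\cE$ only relevant pairs can have $R(i)>R(j)$.

Suppose $d\in\{2,3\}$. By \eqref{eq:left} and \eqref{eq:right}, relevant pairs have $i\asymp N_*$. Put $r=|i-\No|\ge k$. Summing the bound in Lemma~\ref{lem:drift}(c) gives
\[
f(j)-f(i)\ge c\chi k(r-1)/2,
\]
whereas $e(i)+e(j)\lesssim\chi u$. Thus $kr\lesssim u$. There are $O(u\ell)$ such pairs, and they all have $k\lesssim\sqrt u=o(i)$.

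For $d=3$ they also have $i\sim N_*$, since $r\lesssim u=o(N_*)$. Lemma~\ref{lem:noise}(b) with $\theta=1/10$ gives $b_n\le(\sup_k\sigma_k+\varepsilon)\chi u/\sqrt5$ w.h.p. This proves (ii).

For $d=2$ we have $u\asymp m\asymp N_*$. So the relevant pairs number $O(m\ell)$ and have $y=i/m$ in a fixed interval $[y_0,y_1]\subset(0,\infty)$.

For $d=1$, \eqref{eq:left} shows that relevant pairs have $i\ge y_0m$ for some $y_0>0$. Pairs with $i>y_1m$ also have $j>y_1m$. On $\cE$ they satisfy
\[
R(i)-R(j)\le Ch/y_1+C\sqrt{\Nb\ell}\le\varepsilon h
\]
if $y_1$ is large, because $a<1/2$. For $i\in[y_0m,y_1m]$ we have $f(j)-f(i)\gtrsim h\min(k,m)$ and $e(i)+e(j)\lesssim h$. Relevant pairs in this range therefore have bounded $k$, and there are $O(m)$ of them.

In both dimensions, Lemma~\ref{lem:noise}(b) with $\theta=1/4$ shows that w.h.p.\ all relevant pairs with $y\in[y_0,y_1]$ satisfy
\[
Z_i-Z_j\le\Big(\frac{\sigma_k}{\sqrt2\,y}+\varepsilon\Big)h.
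\]
Choose $k_0$ such that $|\sigma_k-\sigma_{k_0}|\le\varepsilon y_0$ for $k\ge k_0$, and put $k'=\min(k,k_0)$. Counting only the first $k'$ steps from $i$ towards $j$, Lemma~\ref{lem:drift}(d) gives
\[
f(j)-f(i)\ge(k'|\kappa_d(y)|-\varepsilon)h.
\]
Hence $b_n\le(s_d+3\varepsilon)h$ w.h.p., which proves (i).

\emph{Part (iii).} Away from state $1$, upward proposals occur with probability $\eta$ per step. By the law of large numbers, the chain is w.h.p.\ below $(1-\varepsilon/2)N_*$ up to time $(1-\varepsilon)N_*/\eta$. Proposition~\ref{prop:post} gives the lower bound.

For the upper bound, work on the event where \eqref{eq:steep} holds and $R$ is unimodal on $\mathcal K=[\No-K,\No+K]$. The window $\mathcal K$ then has posterior mass $1-o(1)$. With probability at least $1-1/n$, none of the first $n$ steps lowers $R$ by $2\ell$ or more. Apart from this event, the chain accepts every upward proposal and no downward one until it enters $\mathcal K$, and then does not leave $\mathcal K$ before time $n$. It enters by time $(1+\varepsilon)N_*/\eta$ with probability $1-o(1)$.

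By unimodality, the chain confined to $\mathcal K$ is at a given maximiser of $R$ after $2K$ steps with probability at least $\min(\eta,1-2\eta)^{2K}$, from any starting state. This is a Doeblin condition with constants independent of $n$. After a further $\lceil\ell\rceil=o(N_*)$ steps, the distance to the posterior is $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:run}]
For $d\le2$, the function $y\mapsto y^3\big(\sigma_1/(\sqrt2y)-\kappa_d(y)\big)$ is strictly increasing and has a single positive zero $y_d^\dagger$. It satisfies
\[
(y_1^\dagger)^2=\frac{I}{6\sqrt2\,\sigma_1},\qquad (y_2^\dagger)^4+\sqrt2\,\sigma_1(y_2^\dagger)^2=\frac I6 .
\]
Put $M=y_d^\dagger m$ for $d\le2$, and $M=N_*$ for $d\ge3$. Since $N_*^4=Im^4/6$ when $d=2$, this is the quantity in the theorem. Fix a small $\varepsilon>0$.

We claim that w.h.p.\ $R$ increases on $[A,(1-\varepsilon)M]$. For $d\ge3$ this follows from \eqref{eq:left}. For $d\le2$, \eqref{eq:left} covers $[A,y_0m]$ with $y_0$ small. On the rest of the interval, $\kappa_d(y)-\sigma_1/(\sqrt2y)$ is bounded below by a positive constant. There the claim follows from Lemma~\ref{lem:drift}(d) and Lemma~\ref{lem:noise}(b), applied to the pairs $(i,i+1)$ with $\theta=1/4$.

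As $M^2=o(n)$, Lemma~\ref{lem:chain}(b) shows that w.h.p.\ the chain reaches $\lfloor(1-\varepsilon)M\rfloor$ before time $n$. By Lemmas~\ref{lem:coarse}(b) and~\ref{lem:chain}(a), w.h.p.\ it then stays above $(1-3\varepsilon)M$ up to time $\exp(n^{1/5})$.

The same two lemmas show that w.h.p.\ it stays below $(1+4\varepsilon)N_*$ during this time. This finishes the case $d\ge3$. For $d\le2$, use \eqref{eq:drop} with $k=1$ and $y=(1+\varepsilon)y_d^\dagger$, and with an arbitrarily small error term. It provides a drop of at least $ch$ between $(1+\varepsilon)M$ and $(1+2\varepsilon)M$. By \eqref{eq:barrier}, w.h.p.\ the chain does not cross it by time $\exp(n^{1/5})$.

Thus $N_{t_n}\simp M$ in every dimension. The statement on the error follows from \eqref{eq:err}.
\end{proof}

\end{document}
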